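\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\def\fomc{\mbox{\sc fomc}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\Prob{\mathrm{Pr}}

\begin{document}

\title{Model Counting in FO$^2$ on Growing Domains: Limit Probabilities Are Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limit probabilities in FO$^2$ are uncomputable}
\institute{}
\maketitle

\begin{abstract}
First-Order Model Counting (FOMC) asks for the number of models of a sentence on a domain of size $n$. In the two-variable fragment FO$^2$, this number has a closed form that can be evaluated in time polynomial in $n$. We show that no algorithm can determine how the closed form behaves as $n$ grows. From any computable sequence of rationals in $[0,1]$, we construct FO$^2$ sentences $\Phi$ and $Q$ such that the probability of $Q$ given $\Phi$ has the same lower and upper limit as the sequence. Hence the limit probabilities of FO$^2$ are exactly the limit-computable reals in $[0,1]$, and the limit cannot be computed even when it is known to be $0$ or $1$. It is also undecidable whether one FO$^2$ sentence has at most as many models as another on every domain. The sentences use no weights, equality, counting quantifiers or cardinality constraints. Finally, we transfer the construction to Markov Logic Networks with two soft formulas.
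\end{abstract}

\section{Introduction}

A model in Statistical Relational Learning is a template: the same formulas define a probability distribution on every finite domain \cite{RD}. Inference in such a model reduces to counting. Let $\fomc(\Phi,n)$ be the number of models of a sentence $\Phi$ on a domain of size $n$. In the unweighted case, the probability of a query $Q$ given a knowledge base $\Phi$ is
\[
\Prob_n(Q\mid\Phi)=\frac{\fomc(\Phi\wedge Q,n)}{\fomc(\Phi,n)},
\]
where both counts are taken over the same vocabulary.

The fragment FO$^2$ is \emph{domain-liftable}, i.e., for fixed sentences this ratio is computable in time polynomial in $n$ \cite{VdB,VMD}. Beame et al.\ \cite{Beame} expressed the counts by a closed-form formula. Malhotra and Serafini \cite{MS} extended the formula to cardinality constraints, and treated existential quantifiers by inclusion--exclusion.

A closed form describes all domain sizes at once. One may therefore hope to use it for questions that no single evaluation answers. Does the probability converge, and to what value? How large must the domain be before the probability is close to its limit? Is one hypothesis at least as likely as another for every population size? There are reasons for optimism in FO$^2$. It is decidable whether $\Prob_n(Q\mid\Phi)=1$ for all $n$ \cite{GKV}, and without conditioning the limit is a computable $0$ or $1$ \cite{Fagin,Glebskii}.

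In this paper we show that none of the three questions has an algorithmic answer. Our main result (Theorem~\ref{thm:main}) turns any computable sequence $(t_i)$ of rationals in $[0,1]$ into FO$^2$ sentences $\Phi$ and $Q$ with
\begin{equation}\label{eq:main}
\liminf_n\Prob_n(Q\mid\Phi)=\liminf_i t_i,\qquad
\limsup_n\Prob_n(Q\mid\Phi)=\limsup_i t_i .
\end{equation}
Since $\Prob_n(Q\mid\Phi)$ is itself a computable sequence, no other pairs of limits can occur. We obtain the following consequences:
\begin{enumerate}
\item \emph{The limit probabilities of FO$^2$ are exactly the limit-computable reals in $[0,1]$.} With respect to these values, two variables are as powerful as full first-order logic.
\item \emph{The limit cannot be computed or approximated,} even if it is promised to exist and to be $0$ or $1$. There is no computable domain size from which it is safe to extrapolate. Without the promise, convergence is $\Pi^0_3$-complete.
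\item \emph{Comparing two closed forms is undecidable.} No algorithm decides whether $\fomc(\Phi_1,n)\le\fomc(\Phi_2,n)$ for all $n$.
\item \emph{Hard constraints and negative weights are not needed.} Equation \eqref{eq:main} is also realised by a Markov Logic Network with two soft FO$^2$ formulas.
\end{enumerate}

The arithmetic cardinality constraints of \cite{MS} can state a Diophantine equation directly. Plain FO$^2$ cannot, and our task is to make \emph{almost all} models of a sentence encode a solution although no axiom requires it. After reviewing related work, we show in Section~\ref{sec:exp} how nested quantifiers attach probabilities that are exponential in predicate cardinalities to the domain elements. Section~\ref{sec:real} uses these exponentials to represent real numbers. Section~\ref{sec:dio} forces some of the reals to be close to integers that solve a given equation. The last part of the paper derives the main theorem and its consequences.

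\section{Related work}

Domain-liftability was proved for universal FO$^2$ sentences in \cite{VdB}, for all of FO$^2$ in \cite{VMD}, and for counting quantifiers in \cite{Kuzelka}. Closed forms are given in \cite{Beame,MS}, and recent algorithms lower the degree of the running time \cite{Sun,Zheng}. All these results concern one domain size at a time. The dependence of probabilities on the domain size is studied for particular classes of models in \cite{Poole,Koponen}, and \cite{MSproj} characterises the two-variable Markov Logic Networks whose marginals do not depend on it.

The closest earlier results concern full first-order logic. Liogon'kii \cite{Liogonkii} showed that the existence of $\lim_n\Prob_n(Q\mid\Phi)$ is undecidable. Grove, Halpern and Koller \cite{GHK1} showed that computing or approximating the limit is undecidable as well, and located such problems in the arithmetical hierarchy. They also gave algorithms for the case in which $\Phi$ has only unary predicates \cite{GHK2}. The negative results use sentences whose finite models describe computations. This method is unavailable in FO$^2$, where finite satisfiability is decidable \cite{GKV}. To our knowledge, the two-variable case has remained open.

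Our proof relies on three classical results: the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, a lower bound for linear forms in logarithms \cite{Baker}, and Kleene's recursion theorem \cite{Soare}. Ioannidis and Ramakrishnan \cite{IR} used Hilbert's tenth problem to prove that an inequality between counts is undecidable, in the setting of bag containment. Hieronymi \cite{Hier} showed that the powers of two multiplicatively independent numbers define the integers in the real field. We also use two bases, but we have no quantifiers over reals, and we obtain integers from the concentration of binomial counts instead.

\section{FOMC for Exponential Polynomials}\label{sec:exp}

All vocabularies consist of unary and binary predicates, and formulas do not use equality. We write $\Prob_n$ for the uniform distribution on the interpretations with domain $\{1,\dots,n\}$. Under $\Prob_n$, the ground atoms are independent fair coins. A \emph{dyadic} number is a rational whose denominator is a power of two. Every dyadic $\beta\in[0,1]$ is the probability of some Boolean combination of fresh atoms.

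\begin{example}
Suppose that $A$ holds for $k$ elements. The formula $\forall y\,(A(y)\to R(x,y))$ holds for each $x$ with probability $2^{-k}$. These events are independent, because they involve different rows of $R$. Hence, given $A$, the sentence $\forall x\exists y\,(A(y)\wedge\neg R(x,y))$ has probability $(1-2^{-k})^n$.
\end{example}

The next lemma generalises this calculation.

\begin{lemma}\label{lem:test}
Let $\alpha_1(x),\dots,\alpha_l(x)$ be FO$^2$ formulas, and let $k_i$ be the number of elements that satisfy $\alpha_i$. Let
\[
f=\sum_\nu c_\nu\prod_{i=1}^l\beta_{\nu i}^{\,k_i}
\]
be a finite sum with dyadic $\beta_{\nu i}\in(0,1]$ and dyadic $c_\nu$ such that $\sum_\nu|c_\nu|\le1$. One can construct an FO$^2$ formula $\psi(x)$, using fresh predicates, such that given the interpretation of the old predicates, the events $\psi(1),\dots,\psi(n)$ are independent and have probability $(1+f)/2$. If all $c_\nu\ge0$, one can also obtain the probability $f$.
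\end{lemma}

\begin{proof}
Let $\gamma_{\nu i}(x,y)$ be a Boolean combination of fresh atoms $R(x,y)$ that has probability $\beta_{\nu i}$, with different predicates for different pairs $(\nu,i)$. Put
\[
\chi_\nu(x)=\bigwedge_i\forall y\,\bigl(\alpha_i(y)\to\gamma_{\nu i}(x,y)\bigr),
\]
where $\alpha_i(y)$ is obtained by exchanging the two variables in $\alpha_i$. Then $\chi_\nu(x)$ has probability $\prod_i\beta_{\nu i}^{k_i}$.

Fresh unary predicates provide mutually exclusive cases with any dyadic probabilities that sum to at most one. If all $c_\nu\ge0$, let $\psi$ assert $\chi_\nu$ in a case of probability $c_\nu$, and be false outside these cases. This gives probability $f$.

In general, let $\psi$ assert $\chi_\nu$ (if $c_\nu>0$) or $\neg\chi_\nu$ (if $c_\nu<0$) in a case of probability $|c_\nu|/2$. Let it be true in one further case of probability $(1-\sum_{c_\nu<0}|c_\nu|)/2$, and false otherwise. This gives probability $(1+f)/2$.

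In both constructions, $\psi(a)$ depends only on the old predicates and on fresh atoms with first argument $a$. This proves independence. \qed
\end{proof}

The bases in Lemma~\ref{lem:test} are at most one. We now allow exponents of both signs, at the price of a small common factor. Throughout the paper, $\rho=3/4$.

\begin{definition}[Expression]
Let $z$ range over $\Z^N$ and let $m=(m_i)_{i\in I}$ range over $\N^I$, where $I$ is finite. A \emph{monomial} is a function
\[
2^{\,e\cdot z}\,\rho^{\,e'\cdot z+e''\cdot m}\qquad(e,e'\in\Z^N,\ e''\in\N^I).
\]
An \emph{expression} is an integer linear combination of monomials. It is \emph{positive} if it is a non-empty sum of monomials that do not involve $m$.
\end{definition}

Let $h$ be least with $2^h>2N$, and let $\xi_i$ ($i\in I$) be positive expressions. Given constants $c,\kappa$ and integers $0\le s\le n$, put
\[
\Lambda=\Lambda_s=c\,n\,\kappa^s .
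\]
We write $\E_s$ for expectation in the following experiment.
\begin{enumerate}
\item Each of $s$ items receives an independent uniform label from $\{1,\dots,2^h\}$. With $k_l$ the number of items labelled $l$, set $z_j=k_{2j-1}-k_{2j}$ for $1\le j\le N$.
\item Given $z$, the $m_i$ are independent binomial variables with $n$ trials and mean $\Lambda\xi_i(z)$.
\end{enumerate}

\begin{proposition}\label{prp:sentence}
Let $\xi_i$ ($i\in I$) and $H$ be positive expressions, and let $G$ be an expression that takes only non-negative values. One can compute dyadic $c,\kappa\in(0,1)$ and FO$^2$ sentences $\Phi,Q$ with the following properties. The numbers $V=\Lambda(1+G)/n$, $\Lambda\xi_i/n$ and $\Lambda H/n$ always lie in $(0,1/3]$, and
\begin{align}
\Prob_n(\Phi)&=4^{-n}\sum_{s=0}^n\binom ns\kappa^{s^2}\,\E_s\bigl[(1-V)^n\bigr],\label{eq:phi}\\
\Prob_n(\Phi\wedge Q)&=4^{-n}\sum_{s=0}^n\binom ns\kappa^{s^2}\,\E_s\bigl[(1-V)^n(1-\Lambda H/n)^n\bigr].\label{eq:phiq}
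\end{align}
\end{proposition}

\begin{proof}
Let $D\ge1$ bound the absolute values of the entries of $e$ and $e'$ in all the given monomials, and put $\kappa=(\rho/2)^D$. Choose a power $c$ of $1/2$ such that, in each of $c(1+G)$, $c\xi_i$ and $cH$, the absolute values of the coefficients sum to at most $1/3$.

Since $s=\sum_lk_l$, the product of $\kappa^s$ with one of the monomials has the form $\rho^{e''\cdot m}\prod_l\beta_l^{k_l}$. Here each $\beta_l$ equals $2^{a-D}\rho^{a'+D}$ for some integers $|a|,|a'|\le D$, so it is dyadic and lies in $(0,1]$. This gives the stated range and lets us apply Lemma~\ref{lem:test}.

Take a unary predicate $S$, and let $s$ be its cardinality. Use $h$ further unary predicates to label the elements of $S$. This defines $k$ and $z$. By Lemma~\ref{lem:test}, construct formulas $M_i(x)$ of probability $c\kappa^s\xi_i(z)$, and let $m_i$ be the number of elements that satisfy $M_i$. Given $s$, the pair $(z,m)$ is distributed as in the experiment.

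Now apply Lemma~\ref{lem:test} again, with the $M_i$ included among the $\alpha_i$ and with fresh predicates each time. We obtain formulas $U(x)$, $W(x)$ and $T(x)$ of probability $(1-V)/2$, $\kappa^s$ and $c\kappa^sH(z)$, respectively. Put
\[
\Phi=\forall x\,\bigl(U(x)\wedge(S(x)\to W(x))\bigr),\qquad Q=\forall x\,\neg T(x).
\]
The event $|S|=s$ has probability $2^{-n}\binom ns$. Given $s,z,m$, the sentence $\Phi$ has probability $2^{-n}(1-V)^n\kappa^{s^2}$. Independently of this, $Q$ has probability $(1-\Lambda H/n)^n$. \qed
\end{proof}

As a final remark for this section, $\Phi$ has quantifier depth at most three, and both $\Phi\wedge Q$ and $\Phi\wedge\neg Q$ have models of every size $n\ge1$.

\section{Real Variables}\label{sec:real}

Let $\theta=\log_2(4/3)$. For integers $a,b$, let
\[
\ell(a,b)=\ln(2^b\rho^a)=(b-a\theta)\ln2 .
\]
The lower bound for linear forms in logarithms \cite[Theorem~3.1]{Baker} gives an absolute integer constant $\mu\ge2$ such that
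\begin{equation}\label{eq:baker}
|\ell(a,b)|\ge a^{-\mu}\qquad\text{for all integers } a\ge2 \text{ and } b .
\end{equation}
If $p/q$ and $p'/q'$ are consecutive convergents of $\theta$, then $|p-q\theta|<1/q'$ and $|pq'-p'q|=1$, and the numbers $\ell(q,p)$ and $\ell(q',p')$ have opposite signs. Together with \eqref{eq:baker}, the first property gives
\begin{equation}\label{eq:gap}
q'<q^{\mu}\qquad\text{whenever } q\ge2 .
\end{equation}

\begin{lemma}\label{lem:approx}
Fix an integer $C\ge1$ and put $J=3\mu(C+3)$. Call $2^b\rho^a$ \emph{short} if $|a|,|b|\le\sqrt s$. For all large $s$:
\begin{enumerate}
\item[(a)] for every $\omega\in[s^{-C-1},s]$, the interval $[(1-s^{-1/(3\mu)})\omega,\ \omega]$ contains a short number;
\item[(b)] every $\omega\in[0,s]$ is within $s^{-C}$ of a sum of exactly $J$ short numbers.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p/q$ be the last convergent with $q\le\sqrt s$. By \eqref{eq:gap}, $q\ge s^{1/(2\mu)}$. For $0\le a<q$, the number $b-a\theta$ is within $1/q$ of $b-ap/q$, and the latter numbers range over all multiples of $1/q$. So some $b-a\theta$ with $0\le a<q$ lies in $[\log_2\omega-3/q,\ \log_2\omega]$. It satisfies $|b|\le\theta\sqrt s+O(\log s)\le\sqrt s$. The relative error is at most $3/q\le s^{-1/(3\mu)}$, which proves (a).

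For (b), use (a) to subtract short numbers from $\omega$ until the remainder is below $s^{-C-1}$. Each step multiplies the remainder by at most $s^{-1/(3\mu)}$, so $J$ steps suffice. Fill any unused places with $2^{-\lfloor\sqrt s\rfloor}$. \qed
\end{proof}

\begin{definition}[Real variable]
A \emph{real variable} is a positive expression $\sum_{j=1}^J2^{b_j}\rho^{a_j}$, where the $a_j$ and $b_j$ are $2J$ coordinates of $z$ reserved for this variable.
\end{definition}

By Lemma~\ref{lem:approx}, real variables can approximate any solution of a system of polynomial equations with values in $[0,s]$. To express integrality, we use the identity
\begin{equation}\label{eq:det}
a_*\,\ell(a,b)-a\,\ell(a_*,b_*)=(a_*b-ab_*)\ln2 .
\end{equation}
If $a,a_*>0$ and $\ell(a,b)>0>\ell(a_*,b_*)$, the left side is a sum of two positive terms. A small \emph{relative} error in $a$ and $a_*$ then causes only a small relative error in the integer $a_*b-ab_*$, however large $a$ and $a_*$ are.

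\begin{example}
We have $\ell(12,5)\approx0.01355$ and $\ell(41,17)\approx-0.01146$, and
\[
41\,\ell(12,5)-12\,\ell(41,17)=\ln2 .
\]
If the factors $41$ and $12$ are known only within one percent, the result is still within one percent of $\ln2$. Replacing $(12,5)$ by $(36,15)$ gives $3\ln2$.
\end{example}

In the experiment of Section~\ref{sec:exp}, a large count $m_i$ is known with small relative error, since it is close to its mean $\Lambda\xi_i$. The next lemma makes this precise.

\begin{lemma}\label{lem:chernoff}
Let $Y$ be a binomial variable with mean $\nu$, and let $0<\delta<1$ and $M>0$. Then
\[
\Prob\bigl[\,Y\ge M\text{ and }|Y-\nu|>\delta Y\,\bigr]\le2\exp(-\delta^2M/8).
\]
\end{lemma}

\begin{proof}
If $Y\ge M$ and $Y-\nu>\delta Y$, then $Y\ge(1+\delta)\nu'$ for $\nu'=\max(\nu,M/(1+\delta))$. By the Chernoff bound, this has probability at most $\exp(-\delta^2\nu'/3)\le\exp(-\delta^2M/6)$.

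If $Y\ge M$ and $\nu-Y>\delta Y$, then $\nu\ge M$ and $Y\le(1-\delta/2)\nu$. This has probability at most $\exp(-\delta^2M/8)$. \qed
\end{proof}

\section{FOMC for Diophantine Equations}\label{sec:dio}

Fix $P\in\Z[u_1,\dots,u_d]$, with $d\ge3$ and of degree at most $g\ge1$. A \emph{zero} of $P$ always means a zero in positive integers. We construct $\Phi$ and $Q$ such that most models of $\Phi$ encode a zero with large $u_1$, and such that in those models $Q$ has probability about $2^{-u_2/u_3}$. Put
\[
K_0=\mu(2g+5),\quad K_1=\mu^3(K_0+1)+1,\quad r=9K_1,\quad C=2g+14,
\]
let $J$ be as in Lemma~\ref{lem:approx}, and let $I=\{*,0,1,\dots,d\}$.

The vector $z$ has one coordinate $b_i$ for each $i\in I$, two coordinates that define a single monomial $B=2^b\rho^a$, and the coordinates of the real variables. The real variables are $\xi_i$ and $\lambda_i$ for $i\in I$, then $v_1,\dots,v_d,\eta,\zeta$, and one slack variable for each inequality below. For $0\le i\le d$, abbreviate
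\[
\tau_i=\xi_*\lambda_i+\xi_i\lambda_* .
\]
Consider the system
\begin{align}
&2^{b_*}\rho^{m_*}=1-\lambda_*,\qquad 2^{b_i}\rho^{m_i}=1+\lambda_i &&(0\le i\le d),\label{eq:s1}\\
&B^{-K_1}<\lambda_i<B^{-K_0} &&(i\in I),\label{eq:s2}\\
&v_i\tau_0=\tau_i,\qquad v_i<B &&(1\le i\le d),\label{eq:s3}\\
&4P(v_1,\dots,v_d)^2<1,\qquad \eta v_1=1,\qquad \zeta v_3=v_2 .\label{eq:s4}
\end{align}
Replace each inequality $F<F'$ by the equation $F+\sigma=F'$, where $\sigma$ is its slack variable. The \emph{residual} of an equation is the difference of its two sides. With $R$ ranging over the residuals, define
\begin{equation}\label{eq:G}
G=B^{-r}+B\tau_0(1+\eta)+B^{4r}\sum_RR^2,\qquad H=\tau_0\zeta .
\end{equation}
As $B$ is a monomial, $G$ is an expression. It is non-negative, and $H$ is positive. Let $\Phi$, $Q$, $c$ and $\kappa$ be given by Proposition~\ref{prp:sentence}.

The middle term of $G$ has two purposes. By \eqref{eq:det}, each $\Lambda\tau_i/\ln2$ will be close to a positive integer $\Delta_i$, so $v_i$ will be close to $\Delta_i/\Delta_0$. The factor $\tau_0$ favours $\Delta_0=1$, which makes these ratios integers. The factor $1+\eta$ favours a large $v_1$.

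Only a few values of $s$ will matter in \eqref{eq:phi}. Let $L=\ln n$, and let $s_0$ be the least $s$ with $\Lambda_s\le\sqrt L$. Call $s$ \emph{central} if $s\le s_0$ and $\Lambda_s\le L^3$. For large $n$, the value $s_0$ is central, and every central $s$ satisfies
\begin{equation}\label{eq:central}
s=\Theta(L),\qquad s^{1/3}\le\Lambda\le s^4 .
\end{equation}
Put
\[
X=\Lambda^{1/(r+1)},\qquad\varphi(\alpha)=\min_{\omega>0}\,(\omega^{-r}+\alpha\omega)\quad(\alpha>0).
\]
The function $\varphi$ is a positive constant times $\alpha^{r/(r+1)}$, so it is continuous and strictly increasing. Also $\varphi(\alpha)\le1+\alpha$. Substituting $B=\omega X$ gives
\begin{equation}\label{eq:min}
\min_{B>0}\,(\Lambda B^{-r}+\alpha B)=\varphi(\alpha)X .
\end{equation}
In the next two lemmas, asymptotic notation refers to $n\to\infty$. The constants may depend on $P$ and on the parameters fixed in the lemma, but not on $s$, $z$ or $m$.

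\begin{lemma}\label{lem:lower}
Let $u$ be a zero of $P$, and let $\alpha>(1+1/u_1)\ln2$. For all large $n$ and all central $s$,
\[
\E_s\bigl[(1-V)^n\bigr]\ge\exp\bigl(-\Lambda-\varphi(\alpha)X\bigr).
\]
\end{lemma}

\begin{proof}
We exhibit one outcome $(z,m)$ whose contribution is large enough. Let $\alpha_0=(1+1/u_1)\ln2$. By Lemma~\ref{lem:approx}(a), choose a short $B$ within a factor $1+o(1)$ of the minimiser in \eqref{eq:min} for $\alpha_0$. Then $B=\Theta(X)$, and \eqref{eq:central} gives $B^{K_1}=O(s^{4/9})$.

\emph{The integers.} Take the first convergent of $\theta$ with denominator at least $B^{K_0+1}$, and the next convergent. By \eqref{eq:gap}, both denominators are below $B^{\mu^2(K_0+1)}$. Name the two convergents $b_0/m_0$ and $b_*/m_*$ so that $\ell(m_0,b_0)>0>\ell(m_*,b_*)$. By \eqref{eq:baker}, these two numbers lie between $B^{-K_1+1}$ and $B^{-K_0-1}$ in absolute value. By \eqref{eq:det}, the determinant $m_*b_0-m_0b_*$ is positive, so it equals $1$. For $1\le i\le d$, put $(m_i,b_i)=u_i\,(m_0,b_0)$. All these integers are at most $B^{K_1}\le\sqrt s$.

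\emph{Ideal values of the real variables.} Put $\xi_i=m_i/\Lambda$. Define $\lambda_i$ by \eqref{eq:s1}, and define $v_i,\eta,\zeta$ by the equations in \eqref{eq:s3} and \eqref{eq:s4}. Then $\lambda_i=(1+o(1))\,|\ell(m_i,b_i)|$, so \eqref{eq:s2} holds. Identity \eqref{eq:det} gives
\[
\Lambda\tau_0=(1+o(1))\ln2,\qquad v_i=u_i+o(1).
\]
Hence $P(v)=o(1)$, and the remaining inequalities hold. Choose the slack values so that every residual vanishes. All ideal values lie in $[0,s]$, and $\Lambda\tau_0(1+\eta)=\alpha_0+o(1)$.

\emph{Actual values.} By Lemma~\ref{lem:approx}(b), realise each ideal value within $s^{-C}$. All coordinates of $z$ are then at most $\sqrt s$ in absolute value. Each residual is a polynomial of degree at most $2g+3$ in the real variables, and its non-constant coefficients are $O(1)$. It is therefore $O(s^{2g+2-C})=O(s^{-12})$. Since $\Lambda B^{4r}=O(\Lambda^5)=O(s^{20})$, the residuals contribute $o(1)$ to $\Lambda G$. The approximation also changes $\Lambda B\tau_0(1+\eta)$ and each $\Lambda\xi_i$ by $o(1)$. Thus
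\[
\Lambda G=(\varphi(\alpha_0)+o(1))X,\qquad|\Lambda\xi_i-m_i|\le1 .
\]

\emph{Probability of the outcome.} The vector $z$ arises from label counts that are all within $O(\sqrt s)$ of $s/2^h$. Indeed, the last label does not affect $z$ and can absorb the remainder. By Stirling's formula, such counts have probability at least $s^{-O(1)}$. Given $z$, each binomial variable takes the prescribed value $m_i\le\sqrt s$ with probability $\Omega(m_i^{-1/2})$, because its mean is within $1$ of $m_i$.

Finally, $nV^2=o(1)$, so $(1-V)^n\ge\frac12e^{-\Lambda-\Lambda G}$. As $\log s=o(X)$ and $\varphi(\alpha_0)<\varphi(\alpha)$, the bound follows. \qed
\end{proof}

For an integer $j\ge1$, call a pair $(s,z)$ \emph{$j$-good} if $P$ has a zero $u$ with
\[
u_1>j\qquad\text{and}\qquad\bigl|e^{-\Lambda H}-2^{-u_2/u_3}\bigr|\le1/j .
\]

\begin{lemma}\label{lem:upper}
Let $j\ge1$ and $0<\alpha<(1+1/j)\ln2$. For all large $n$ and all central $s$,
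\[
\E_s\bigl[(1-V)^n\cdot\mathbf 1\{(s,z)\text{ is not $j$-good}\}\bigr]\le2\exp\bigl(-\Lambda-\varphi(\alpha)X\bigr).
\]
\end{lemma}

\begin{proof}
Put $\delta=B^{-g-1}$ and $M=B^{2g+4}$. Both are functions of $z$. Call an outcome \emph{atypical} if $B\ge X/2$ and some $i\in I$ has $m_i\ge M$ and $|m_i-\Lambda\xi_i|>\delta m_i$. Apply Lemma~\ref{lem:chernoff} conditionally on $z$. Since $\delta^2M=B^2$, the atypical outcomes have probability at most
\[
2|I|\exp(-X^2/32)\le\exp(-\varphi(\alpha)X).
\]
We always have $(1-V)^n\le e^{-\Lambda-\Lambda G}\le e^{-\Lambda}$. It therefore suffices to show that an outcome is $j$-good if it is not atypical and satisfies
\begin{equation}\label{eq:cheap}
\Lambda G<\varphi(\alpha)X .
\end{equation}
Consider such an outcome.

\emph{The system holds approximately.} As $\varphi(\alpha)<3$, the first term of $G$ gives $B\ge X/2$. Hence $B$ is large, and $\Lambda\le(2B)^{r+1}$. Moreover $G<1$, so every residual is at most $B^{-2r}$ in absolute value.

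\emph{The counts are large.} Write $\ell_i=\ell(m_i,b_i)$. From \eqref{eq:s2} we get $\frac12B^{-K_1}\le\lambda_i\le2B^{-K_0}$. Both $K_0$ and $2r-K_1$ exceed $g+1$, so \eqref{eq:s1} gives
\begin{equation}\label{eq:ell}
\ell_*=-(1+O(\delta))\lambda_*,\qquad\ell_i=(1+O(\delta))\lambda_i\quad(0\le i\le d).
\end{equation}
In particular, $0<|\ell_i|\le3B^{-K_0}$ for all $i\in I$. This excludes $m_i\in\{0,1\}$, and then \eqref{eq:baker} gives $m_i\ge B^{2g+5}/3\ge M$. Since the outcome is not atypical, $\Lambda\xi_i=(1+O(\delta))\,m_i$ for all $i\in I$.

\emph{The $\tau_i$ measure integers.} For $0\le i\le d$, put $\Delta_i=m_*b_i-m_ib_*$. Both terms of $\tau_i$ are positive, so \eqref{eq:ell} and \eqref{eq:det} give
\begin{equation}\label{eq:tau}
\Lambda\tau_i=(1+O(\delta))(m_*\ell_i-m_i\ell_*)=(1+O(\delta))\,\Delta_i\ln2 .
\end{equation}
Thus every $\Delta_i$ is a positive integer. By \eqref{eq:G} and \eqref{eq:min}, we have $\Lambda G\ge\varphi(\Lambda\tau_0(1+\eta))X$. So \eqref{eq:cheap} implies
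\begin{equation}\label{eq:alpha}
\Lambda\tau_0(1+\eta)<\alpha .
\end{equation}
As $\alpha$ is a fixed number below $2\ln2$, this forces $\Delta_0=1$.

\emph{The integers form a zero.} We now have $1/\tau_0=O(\Lambda)=O(B^{r+1})$. Divide the equation in \eqref{eq:s3} by $\tau_0$ and use \eqref{eq:tau}:
\[
v_i=\tau_i/\tau_0+O(B^{1-r})=(1+O(\delta))\,\Delta_i .
\]
The inequality in \eqref{eq:s3} then gives $\Delta_i\le2B$. Hence
\[
|P(\Delta_1,\dots,\Delta_d)-P(v)|=O(B^g\delta)=O(1/B).
\]
By \eqref{eq:s4}, $|P(v)|\le1/2+o(1)$. The integer $P(\Delta_1,\dots,\Delta_d)$ is therefore $0$.

\emph{The outcome is good.} The two equations in \eqref{eq:s4} give $\eta=(1+O(\delta))/\Delta_1$ and $\zeta=(1+O(\delta))\Delta_2/\Delta_3$. If $\Delta_1\le j$, the left side of \eqref{eq:alpha} would be at least $(1-o(1))(1+1/j)\ln2$, which exceeds $\alpha$. So $\Delta_1>j$. Finally,
\[
\Lambda H=(1+O(\delta))(\Delta_2/\Delta_3)\ln2 .
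\]
For $|\varepsilon|\le1/2$ we have $|2^{-(1+\varepsilon)\omega}-2^{-\omega}|=O(|\varepsilon|)$, uniformly in $\omega\ge0$. Hence $e^{-\Lambda H}=2^{-\Delta_2/\Delta_3}+o(1)$. \qed
\end{proof}

We now choose $P$ so that its zeros list the values of a computable sequence.

\begin{proposition}\label{prp:sandwich}
From any program $\pi$ one can compute FO$^2$ sentences $\Phi_\pi,Q_\pi$ of the form given by Proposition~\ref{prp:sentence}, with the following property. If $\pi$ computes a sequence $(t_j)_{j\ge1}$ of rationals in $[0,1]$, then
\[
\liminf_jt_j\le\liminf_n\Prob_n(Q_\pi\mid\Phi_\pi)\le\limsup_n\Prob_n(Q_\pi\mid\Phi_\pi)\le\limsup_jt_j .
\]
\end{proposition}

\begin{proof}
Consider the triples $(u_1,u_2,u_3)$ of positive integers such that $\pi$ halts on $u_1$ with a rational output $t$ satisfying $|2^{-u_2/u_3}-t|<1/u_1$. This set is computably enumerable, uniformly in $\pi$. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, we can compute a polynomial $P$ whose zeros, projected to the first three coordinates, are exactly these triples. Let $\Phi_\pi,Q_\pi$ be the sentences constructed above from $P$. Suppose that $\pi$ computes $(t_j)$. Then every positive integer is the first coordinate of a zero.

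Put $w_s=\binom ns\kappa^{s^2}e^{-\Lambda_s}$. The term with index $s$ in the sum \eqref{eq:phi} is at most $w_s$. By Lemma~\ref{lem:lower}, the term with index $s_0$ is at least
\[
w_{s_0}e^{-O(\sqrt L)}=w_{s_0}\,n^{-o(1)} .
\]

We first show that the non-central terms are negligible in comparison. For $s\ge s_0$ and large $n$,
\[
\frac{w_{s+1}}{w_s}\le n\kappa^{2s}e^{\Lambda_s}=\frac{\Lambda_s^2\,e^{\Lambda_s}}{c^2n}\le n^{-1/2}.
\]
So the terms with $s>s_0$ sum to at most $2n^{-1/2}w_{s_0}$. The terms with $\Lambda_s>L^3$ sum to at most $s_0n^{s_0}e^{-L^3}=\exp(O(L^2)-L^3)$, whereas $w_{s_0}\ge\exp(-O(L^2))$. Thus, given $\Phi_\pi$, the value $s$ is central with probability $1-o(1)$.

Next fix $j\ge1$, a zero with $u_1=2j$, and numbers $\alpha',\alpha$ such that
\[
\bigl(1+\tfrac1{2j}\bigr)\ln2<\alpha'<\alpha<\bigl(1+\tfrac1j\bigr)\ln2 .
\]
Apply Lemma~\ref{lem:lower} with $\alpha'$ and Lemma~\ref{lem:upper} with $\alpha$. Given $\Phi_\pi$ and a central $s$, the pair $(s,z)$ fails to be $j$-good with probability at most
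\[
2\exp\bigl(-(\varphi(\alpha)-\varphi(\alpha'))X\bigr).
\]
By \eqref{eq:central}, this is $o(1)$ uniformly in $s$.

By \eqref{eq:phiq}, $\Prob_n(Q_\pi\mid\Phi_\pi)$ is the conditional mean of $(1-\Lambda H/n)^n$, which differs from $e^{-\Lambda H}$ by at most $1/n$. For a $j$-good pair, $e^{-\Lambda H}$ is within $2/j$ of some $t_i$ with $i>j$. Hence
\[
\inf_{i>j}t_i-\tfrac2j-o(1)\ \le\ \Prob_n(Q_\pi\mid\Phi_\pi)\ \le\ \sup_{i>j}t_i+\tfrac2j+o(1).
\]
Let $n\to\infty$ and then $j\to\infty$. \qed
\end{proof}

\section{Limit Probabilities}

Proposition~\ref{prp:sandwich} allows the probabilities to skip some of the oscillations of the sequence. We prevent this by repeating each value until the probabilities have come close to it.

\begin{theorem}\label{thm:main}
Given a program that computes a sequence $(t_i)_{i\ge1}$ of rationals in $[0,1]$, one can compute FO$^2$ sentences $\Phi$ and $Q$, without equality and of quantifier depth at most three, such that
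\[
\liminf_n\Prob_n(Q\mid\Phi)=\liminf_it_i,\qquad\limsup_n\Prob_n(Q\mid\Phi)=\limsup_it_i .
\]
Both $\Phi\wedge Q$ and $\Phi\wedge\neg Q$ have models of every size $n\ge1$.
\end{theorem}

\begin{proof}
For every program $\pi$, whether or not it halts, $p_\pi(n)=\Prob_n(Q_\pi\mid\Phi_\pi)$ is a rational number computable from $\pi$ and $n$. Define $i_\pi(1)=1$ and
\[
i_\pi(j+1)=
\begin{cases}
i_\pi(j)+1&\text{if }|p_\pi(j)-t_{i_\pi(j)}|<1/i_\pi(j),\\
i_\pi(j)&\text{otherwise.}
\end{cases}
\]
The map $(\pi,j)\mapsto t_{i_\pi(j)}$ is total and computable. By the recursion theorem \cite{Soare}, we can effectively find a program $\pi$ that computes the sequence $j\mapsto t_{i_\pi(j)}$. Put $\Phi=\Phi_\pi$ and $Q=Q_\pi$.

Suppose that $i_\pi$ were eventually constant, with value $i$. Proposition~\ref{prp:sandwich} would give $p_\pi(n)\to t_i$, and so $i_\pi$ would increase again. Hence $i_\pi$ takes every positive value, each finitely often.

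It follows that the sequence computed by $\pi$ has the same lower and upper limit as $(t_i)$. By Proposition~\ref{prp:sandwich}, the lower and upper limit of $p_\pi$ lie between these two values. Moreover, there are $n_1<n_2<\cdots$ with $|p_\pi(n_i)-t_i|<1/i$, so both values are attained. The remaining claims were noted at the end of Section~\ref{sec:exp}. \qed
\end{proof}

\subsection{Limits and Undecidability}

A real number is \emph{limit-computable} if it is the limit of a computable sequence of rationals. In the first two corollaries, $\Phi$ and $Q$ range over FO$^2$ sentences such that $\Phi$ has a model of every size $n\ge1$.

\begin{corollary}[of Theorem~\ref{thm:main}]
A real number in $[0,1]$ equals $\lim_n\Prob_n(Q\mid\Phi)$ for some $\Phi$ and $Q$ if and only if it is limit-computable.
\end{corollary}

\begin{proof}
The sequence $\Prob_n(Q\mid\Phi)$ is computable. For the converse, truncate an approximating sequence to $[0,1]$ and apply Theorem~\ref{thm:main}. \qed
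\end{proof}

\begin{example}
Let $\Omega=\sum_{e}2^{-e}$, where $e\ge1$ ranges over the indices of the halting Turing machines. This number is limit-computable. So there are fixed FO$^2$ sentences whose conditional probability is computable in time polynomial in $n$ and converges to $\Omega$.
\end{example}

\begin{corollary}[of Theorem~\ref{thm:main}]\label{cor:undec}
\begin{enumerate}
\item[(a)] No algorithm computes $\lim_n\Prob_n(Q\mid\Phi)$ for all pairs for which this limit exists and is $0$ or $1$.
\item[(b)] No algorithm finds, for all such pairs, a domain size at which the probability is within $1/3$ of its limit.
\item[(c)] Deciding whether $\Prob_n(Q\mid\Phi)$ converges is $\Pi^0_3$-complete. So is deciding whether it converges to $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let $t_i=1$ if a given machine halts within $i$ steps, and $t_i=0$ otherwise. The limit then tells whether the machine halts. Part (b) follows, because the probability at any given domain size is computable.

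Both properties in (c) are $\Pi^0_3$, by the Cauchy criterion and the definition of a limit. For hardness, we use the following $\Pi^0_3$-complete problem \cite{Soare}: given a computably enumerable $A\subseteq\N^2$, are all sections $\{l:(k,l)\in A\}$ finite? Enumerate $A$ without repetition, with at most one pair per step. Put $t_{2i}=2^{-k}$ if a pair $(k,l)$ appears at step $i$, and let all other terms be $0$. If all sections are finite, then $t_i\to0$. Otherwise $\liminf t_i=0<\limsup t_i$. \qed
\end{proof}

\begin{corollary}[of Theorem~\ref{thm:main}]
Given FO$^2$ sentences $\Phi_1$ and $\Phi_2$ over a common vocabulary, it is undecidable whether $\fomc(\Phi_1,n)\le\fomc(\Phi_2,n)$ for all $n\ge1$.
\end{corollary}

\begin{proof}
Take $\Phi$ and $Q$ from the proof of Corollary~\ref{cor:undec}(a). Let $F_1(n)$ and $F_2(n)$ count the models of $\Phi\wedge Q$ and $\Phi\wedge\neg Q$. Both counts are always positive. Their ratio $F_1/F_2$ tends to $\infty$ if the machine halts, and to $0$ otherwise. So the machine halts if and only if $F_2\le2^kF_1$ holds everywhere for some $k$. It runs forever if and only if $F_1\le2^kF_2$ holds everywhere for some $k$.

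For each $k$, these two statements are instances of the problem. Indeed, add $k$ unary predicates, and require each of them to be empty on the left side, and either empty or full on the right side. A decision procedure, applied for $k=1,2,\dots$, would therefore solve the halting problem. \qed
\end{proof}

\subsection{Markov Logic Networks}

A Markov Logic Network \cite{RD} is a finite set of formulas with real weights. The probability of an interpretation is proportional to the product, over all true groundings of the formulas, of the exponential of the corresponding weight. In particular, every interpretation has positive probability.

\begin{theorem}
Theorem~\ref{thm:main} also holds with $\Prob_n(Q\mid\Phi)$ replaced by the probability of $Q$ in a Markov Logic Network that consists of two FO$^2$ formulas, whose weights are logarithms of rational numbers.
\end{theorem}

\begin{proof}
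We use the notation from the proof of Proposition~\ref{prp:sentence}. By Lemma~\ref{lem:test} and the choice of $c$, there is a formula $U'(x)$ of probability $(1-3V)/2$. Give $U'(x)$ the weight $\ln2$, and give $S(x)\wedge S(y)$ the weight $\ln\kappa$.

The second formula contributes the factor $\kappa^{s^2}$. Averaged over the fresh predicates of $U'$, the first contributes
\[
\bigl(1+(1-3V)/2\bigr)^n=(3/2)^n(1-V)^n .
\]
The fresh predicates of $Q$ remain uniformly distributed. Hence the probability of $Q$ in the network is the ratio of \eqref{eq:phiq} to \eqref{eq:phi}. \qed
\end{proof}

\section{Conclusion}

We have shown that conditional probabilities in FO$^2$ can have the lower and upper limits of any computable sequence in $[0,1]$. This characterises their possible limits. It also shows that limits, convergence and comparison across all domain sizes are undecidable, although each single probability has a closed form and is computable in polynomial time. The same obstacles arise in every domain-liftable logic that contains FO$^2$, so a general algorithm for extrapolating in the domain size must restrict the language. Our sentences are large, and they use quantifiers in an essential way. The construction does not cover universal sentences with non-negative weights, or Markov Logic Networks whose formulas are quantifier-free.

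\end{document}
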